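\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\mto{\rightrightarrows}
\newcommand\R{\mathbb R}
\newcommand\B{\mathcal B}
\newcommand\rtv{r_{\mathrm{tv}}}
\newcommand\rc{r_{\mathrm c}}
\newcommand\rcs{r_{\mathrm c}^{\mathrm s}}
\newcommand\rtvs{r_{\mathrm{tv}}^{\mathrm s}}
\renewcommand{\labelenumi}{(\alph{enumi})}
\allowdisplaybreaks

\title{The Radius of Input-to-State Stability of Newton Methods for Generalized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
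\maketitle

\begin{abstract}
We determine how large an error in the Jacobian a Newton method for a strongly regular generalized equation can tolerate while remaining input-to-state stable. For errors that change from step to step we obtain an exact formula, whose value can be twice the classical bound. A second exact formula covers constant Hessian errors in nonlinear optimization, without strict complementarity. We then prove that time variation reduces the tolerable error by at most a factor of $2$ in Banach spaces, $\sqrt3$ in Hilbert spaces, and $\sqrt2$ in optimization. All three constants are attained.
\end{abstract}

\section{Introduction}
Optimality conditions and variational inequalities can be written as a generalized equation
\begin{align}
    \label{eq:ge}
    f(z) + F(z) \ni 0
\end{align}
with single-valued $f$ and set-valued $F$. Newton's method for \eqref{eq:ge} is seldom run exactly. What is implemented is an iteration
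\begin{align}
    \label{eq:intro}
    f(z_k) + (\nabla f(z_k) + V_k)(z_{k+1} - z_k) + F(z_{k+1}) \ni e_k
\end{align}
with a Jacobian error $V_k$ and a residual $e_k$. Sequential quadratic programming (SQP) with an approximate Hessian is the main example.

Cunis and Kolmanovsky \cite{CK} showed that perturbed Newton methods are locally input-to-state stable (ISS) at a strongly regular solution if the errors are small enough; see \cite{LK} for an extension to games. Their motivation was that ISS, unlike the earlier parametric theory \cite{DR10}, admits disturbances that vary in time. This raises two questions. How large may $V_k$ be? And is a varying error actually more harmful than a constant one?

For smooth equations the threshold is $1/(2\kappa)$ in both cases, where $\kappa$ is the norm of the inverse Jacobian. With $\kappa$ the modulus of regularity, this bound remains sufficient for generalized equations \cite{ABDL}. However, it is no longer necessary, and time variation starts to matter. Consider minimizing $\frac12\|x\|^2$ over $\R^2_+$, for which $\kappa = 1$. We will see that SQP converges locally with every fixed symmetric Hessian approximation $B$ such that $\|B - I\| < 1$. Yet if it alternates between
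\begin{align*}
    B = \frac12\begin{pmatrix} 3 & 1 \\ 1 & 1 \end{pmatrix}
    \quad\text{and}\quad
    B' = \frac12\begin{pmatrix} 1 & 1 \\ 1 & 3 \end{pmatrix},
\end{align*}
both at distance $1/\sqrt2$ from $I$, then it cycles between $(t,0)$ and $(0,t)$ for any $t > 0$.

This paper makes three contributions. First, we compute the radius of ISS under time-varying errors for every strongly regular generalized equation. Second, we compute the radius under constant Hessian errors at a local minimizer. Third, we find the largest possible ratio between the radii for constant and for time-varying errors (Table~\ref{tab:gap}). As applications, we express both radii of SQP through the largest angle of the critical cone, and we lower the penalty threshold of \cite{CK} for the augmented Lagrangian method.

\begin{table}
    \centering
    \caption{Largest ratio of the constant to the time-varying radius.}
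    \label{tab:gap}
    \renewcommand{\arraystretch}{1.25}
    \begin{tabular}{| l | c |}
        \hline
        Setting & Ratio \\
        \hline
        Differentiable solution map & $1$ \\
        Hessian errors at a local minimizer & $\sqrt2$ \\
        Generalized equations in Hilbert spaces & $\sqrt3$ \\
        Generalized equations in Banach spaces & $2$ \\
        \hline
    \end{tabular}
\end{table}

\section{Preliminaries}
Throughout, $Z$, $Z'$, $X$, and $W$ are nontrivial real Banach spaces, $f: Z \to Z'$, and $F: Z \mto Z'$. Operators are linear and bounded. We write $\B_a(z)$ for the closed ball of radius $a$ around $z$ and $\B_a = \B_a(0)$. For a closed convex set $C$, the normal cone, tangent cone, and projection are $N_C$, $T_C$, and $\Pi_C$. The positive part $t_+ = \max\{t,0\}$ is taken componentwise, and $1/0 = \infty$.

\subsection{Regularity \& Sensitivity}
\begin{definition}
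    Let $\bar z$ solve \eqref{eq:ge}. The mapping $f + F$ is {\em strongly regular} at $\bar z$ for $0$ if there are neighbourhoods $U$ of $\bar z$ and $U'$ of $0$ and a Lipschitz continuous $s: U' \to U$ with $(f+F)^{-1}(p) \cap U = \{s(p)\}$ for all $p \in U'$.
\end{definition}

We denote by $L > 0$ a Lipschitz constant of $s$. Often only one block of the Jacobian is inexact. We therefore fix operators $P: Z \to X$ and $Q: W \to Z'$ and consider errors $QVP$ with $V: X \to W$. In \eqref{eq:intro}, $P$ and $Q$ are identities. The part of $s$ that such errors interact with is
\begin{align*}
    \sigma(w,e) = P\big(s(Qw + e) - \bar z\big), \qquad \sigma(w) = \sigma(w,0).
\end{align*}
Our results are stated in terms of three moduli,
\begin{subequations}
\label{eq:moduli}
\begin{align}
    \kappa &= \limsup_{\substack{w,w',e \to 0 \\ w \neq w'}} \frac{\|\sigma(w,e) - \sigma(w',e)\|}{\|w - w'\|}, \\
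    d &= \limsup_{(w,w') \to 0} \frac{\|\sigma(w) - \sigma(w')\|}{\max\{\|w\|,\|w'\|\}}, \\
    \omega &= \limsup_{w \to 0} \frac{\|\sigma(w) - \sigma(-w)\|}{\|w\|}.
\end{align}
\end{subequations}
The first is the usual Lipschitz modulus. The second measures the diameter of the image of a small ball, and the third does so using antipodal points only. Clearly,
\begin{align}
    \label{eq:order}
    \omega \leq d \leq 2\kappa < \infty.
\end{align}

\subsection{Nonlinear Optimization}
For differentiable $h: \R^n \to \R$ and $g: \R^n \to \R^m$ and a closed convex set $C \subset \R^n$, the program
\begin{align}
    \label{eq:nlp}
    \min_{x \in C} h(x) \quad \text{subject to $g(x) = 0$}
\end{align}
has the Lagrangian $\mathcal L(x,y) = h(x) + \langle y, g(x) \rangle$. Its Karush--Kuhn--Tucker (KKT) system is \eqref{eq:ge} with $z = (x,y)$ and
\begin{align}
    \label{eq:kkt}
    f(z) = \begin{pmatrix} \nabla h(x) + \nabla g(x)^* y \\ g(x) \end{pmatrix},
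    \quad F = N_{C \times \R^m}.
\end{align}
In this setting all norms are Euclidean.

\subsection{Newton Methods}
Let $f_H(\cdot,\zeta)$ be a model of $f$ built at the point $\zeta$. We study
\begin{align}
    \label{eq:newton}
    f_H(z_{k+1},z_k) + QV_kP(z_{k+1} - z_k) + F(z_{k+1}) \ni e_k
\end{align}
under the following standing assumption.

\begin{assumption}
    \label{ass:main}
    The point $\bar z$ solves \eqref{eq:ge}, and
    \begin{enumerate}
        \item $f + F$ is strongly regular at $\bar z$ for $0$;
        \item the remainder $R(z,\zeta) = f(z) - f_H(z,\zeta)$ vanishes at $(\bar z,\bar z)$ and, for every $\eta > 0$, is $\eta$-Lipschitz on some neighbourhood of $(\bar z,\bar z)$.
    \end{enumerate}
\end{assumption}

Here $Z \times Z$ carries the sum norm. Part (b) holds for
\begin{align}
    \label{eq:model}
    f_H(z,\zeta) = f(\zeta) + H(\zeta)(z - \zeta)
\end{align}
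if $f$ is continuously differentiable and $H$ is Lipschitz continuous with $H(\bar z) = \nabla f(\bar z)$. Indeed, $R$ is then the difference of $f(z) - f(\zeta) - \nabla f(\bar z)(z - \zeta)$ and $(H(\zeta) - H(\bar z))(z - \zeta)$, and both terms have the required property. Part (b) also holds for the implicit model $f_H(z,\zeta) = f(z)$, without any smoothness.

\subsection{Input-to-state Stability}
We regard $\mathbf e = (e_0,e_1,\ldots)$ as the input, with $\|\mathbf e\|_\infty = \sup_k \|e_k\|$, and $\mathbf V = (V_0,V_1,\ldots)$ as an uncertainty.

\begin{definition}
    \label{def:iss}
    The iteration \eqref{eq:newton} is {\em ISS over} a set $\mathcal V$ of error sequences if there are $a,b,c > 0$ and $\alpha \in (0,1)$ with the following property. Whenever $\mathbf V \in \mathcal V$, $z_0 \in \B_b(\bar z)$, and $\|\mathbf e\|_\infty \leq b$, each step has exactly one solution $z_{k+1} \in \B_a(\bar z)$, and
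    \begin{align}
        \label{eq:iss}
        \|z_k - \bar z\| \leq c\,\alpha^k \|z_0 - \bar z\| + c\,\|\mathbf e\|_\infty \quad\text{for all $k$}.
    \end{align}
\end{definition}

\begin{definition}
    The {\em time-varying radius} $\rtv$ is the supremum of all $\delta \geq 0$ such that \eqref{eq:newton} is ISS over the sequences with $\|V_k\| \leq \delta$ for all $k$. The {\em constant radius} $\rc$ is defined in the same way with constant sequences. If $X = W$ is a Hilbert space and only self-adjoint $V_k$ are admitted, we write $\rtvs$ and $\rcs$.
\end{definition}

Thus $\rtv \leq \rc \leq \rcs$. Stability of \eqref{eq:newton} can be inferred from the {\em reduced recursion}
\begin{align}
    \label{eq:reduced}
    w_{k+1} = -V_k\big(\sigma(w_{k+1}) - \sigma(w_k)\big) + u_k, \quad w_0 = 0,
\end{align}
by the next lemma, which is proved in the appendix.

\begin{lemma}
    \label{lem:reduction}
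    Let $\delta\kappa < 1$ and let $\mathcal V$ consist of sequences with $\|V_k\| \leq \delta$. Suppose there are $\epsilon, c_0 > 0$ and $\alpha_0 \in (0,1)$ such that
    \begin{align}
        \label{eq:reduced-iss}
        \|w_n\| \leq c_0 \sum_{k=0}^{n-1} \alpha_0^{n-1-k} \|u_k\|
    \end{align}
    whenever $\mathbf V \in \mathcal V$, $n \geq 1$, and $w_0,\ldots,w_n \in \B_\epsilon$ satisfy \eqref{eq:reduced}. Then \eqref{eq:newton} is ISS over $\mathcal V$.
\end{lemma}

\section{Main Results}
We compute $\rtv$ in general and $\rcs$ for problems of minimization type. We then compare the radii and relate our findings to the literature. In the proofs we translate $\bar z$ to $0$.

\subsection{Time-varying Errors}
We begin with the ways in which the method can fail.

\begin{lemma}
    \label{lem:fail}
    In each of the following cases there are points $z \neq z'$ arbitrarily close to $\bar z$ and operators $V,V'$ of norm at most $\delta$ with the stated property.
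    \begin{enumerate}
        \item If $\delta\kappa > 1$, both points solve \eqref{eq:newton} for $z_k = \bar z$, $V_k = V$, and the same arbitrarily small $e_k$.
        \item If $\delta d > 1$, then $z',z,z',z,\ldots$ solves \eqref{eq:newton} with $\mathbf e = 0$ and $\mathbf V = (V,V',V,V',\ldots)$.
        \item If $\delta\omega > 1$, then (b) holds with $V' = V$.
    \end{enumerate}
    If $X = W$ is a Hilbert space, the operators can be chosen self-adjoint.
\end{lemma}
\begin{proof}
    For $\xi \in X \setminus \{0\}$ and $w \in W$ with $\|w\| \leq \delta\|\xi\|$, there is an operator $V$ with $V\xi = w$ and $\|V\| \leq \delta$. The Hahn--Banach theorem provides one of rank at most one. In the Hilbert case, a multiple of a reflection or of the identity is a self-adjoint choice. All fixed points below exist for small data, and tend to $0$ with the data, by the contraction principle and Assumption~\ref{ass:main}(b).

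    (a) Fix $\ell \in (1/\delta,\kappa)$ and let $w,w',e \to 0$ along a sequence with $\|\sigma(w,e) - \sigma(w',e)\| > \ell\|w - w'\|$. Put $z = s(Qw + e)$ and solve
    \begin{align}
        \label{eq:second-point}
        z' = s\big(Qw' + e + R(z',0) - R(z,0)\big).
    \end{align}
    The difference of remainders is $o(\|z - z'\|)$. Hence $\|z - z'\| = O(\|w - w'\|)$ and $Pz' = \sigma(w',e) + o(\|w - w'\|)$. Eventually $\delta\|P(z - z')\| > \|w - w'\|$, so we can choose $V$ with $VP(z - z') = w' - w$. Then $w + VPz = w' + VPz'$, and both points solve \eqref{eq:newton} with $z_k = 0$ and $e_k = Q(w + VPz) + e - R(z,0)$.

    (b) Fix $\ell \in (1/\delta,d)$ and let $w,w' \to 0$ along a sequence with $\|\sigma(w) - \sigma(w')\| > \ell\rho$, where $\rho = \max\{\|w\|,\|w'\|\}$. Solve
    \begin{align*}
        z = s\big(Qw + R(z,z')\big), \quad z' = s\big(Qw' + R(z',z)\big).
    \end{align*}
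    Then $z$ and $z'$ are $O(\rho)$, so both remainders are $o(\rho)$, and eventually $\delta\|P(z - z')\| > \rho$. Choose $V$ and $V'$ with $VP(z - z') = -w$ and $V'P(z' - z) = -w'$. The two fixed-point equations then say that \eqref{eq:newton} with $e_k = 0$ leads from $z'$ to $z$ under $V$ and from $z$ to $z'$ under $V'$.

    (c) Repeat (b) with $\ell \in (1/\delta,\omega)$ and $w' = -w$. The conditions on $V$ and $V'$ then coincide.
\end{proof}

Our first result is that nothing else can go wrong. As long as the step is well defined, no sequence of errors destabilizes the method before an alternating one does.

\begin{theorem}
    \label{thm:tv}
    Under Assumption~\ref{ass:main},
    \begin{align*}
        \rtv = \frac{1}{\max\{\kappa,d\}}.
    \end{align*}
    If $X = W$ is a Hilbert space, then $\rtvs = \rtv$.
\end{theorem}
\begin{proof}
    By Lemma~\ref{lem:fail}(a) and (b), neither radius exceeds the stated value. Let $\delta\max\{\kappa,d\} < 1$ and fix $q \in (\delta d,1)$. On a small ball $\B_\epsilon$, the recursion \eqref{eq:reduced} implies
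    \begin{align*}
        \|w_{k+1}\| \leq q \max\{\|w_{k+1}\|,\|w_k\|\} + \|u_k\|.
    \end{align*}
    Whichever term attains the maximum, we get $\|w_{k+1}\| \leq q\|w_k\| + \|u_k\|/(1 - q)$. This yields \eqref{eq:reduced-iss}, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\begin{remark}
    Beyond the radius, either the step is not unique or there are periodic orbits with zero input arbitrarily close to $\bar z$. The radius is therefore unchanged if \eqref{eq:iss} is weakened to an estimate with $\mathcal{KL}$ and $\mathcal K_\infty$ functions as in \cite{CK}, or to mere convergence for $\mathbf e = 0$. The same applies to Theorem~\ref{thm:const}.
\end{remark}

\subsection{Constant Errors}
By Lemma~\ref{lem:fail}(a) and (c), neither $\rc$ nor $\rcs$ exceeds $1/\max\{\kappa,\omega\}$. We show that this bound is exact for self-adjoint errors under the next assumption. By Proposition~\ref{prop:sqp} below, it holds for Hessian errors at every strongly regular local minimizer.

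\begin{assumption}
    \label{ass:convex}
    The space $X = W$ is a Hilbert space and, near $0$, $\sigma = \nabla\psi$ for a convex function $\psi$ with $\psi(0) = 0$.
\end{assumption}

Given $\ell > \max\{\kappa,\omega\}$, choose $\epsilon > 0$ such that, on $\B_{3\epsilon}$, Assumption~\ref{ass:convex} applies, $\sigma$ is $\ell$-Lipschitz, and
\begin{align}
    \label{eq:antipodal}
    \|\sigma(w) - \sigma(-w)\| \leq \ell\|w\|.
\end{align}
For $w,w' \in \B_\epsilon$ we then have the standard inequality
\begin{multline}
    \label{eq:coco}
    \psi(w') \geq \psi(w) + \langle \sigma(w), w' - w \rangle \\
    + \tfrac{1}{2\ell}\|\sigma(w') - \sigma(w)\|^2.
\end{multline}
As in \cite[Theorem~2.1.5]{Nes}, it follows by comparing the linear minorant of $\psi$ at $w$ with its quadratic majorant at $w'$, both evaluated at $w' - (\sigma(w') - \sigma(w))/\ell \in \B_{3\epsilon}$.

\begin{theorem}
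    \label{thm:const}
    Under Assumptions~\ref{ass:main} and \ref{ass:convex},
    \begin{align*}
        \rcs = \frac{1}{\max\{\kappa,\omega\}}.
    \end{align*}
    Moreover, for each $\delta < \rcs$ there is $\nu > 0$ such that \eqref{eq:newton} is ISS over the self-adjoint sequences with $\|V_k\| \leq \delta$ and $\|V_{k+1} - V_k\| \leq \nu$ for all $k$.
\end{theorem}
\begin{proof}
    Let $\delta\max\{\kappa,\omega\} < 1$. It suffices to verify \eqref{eq:reduced-iss} for the sequences in the second claim. Fix $\ell > \max\{\kappa,\omega\}$ with $\mu := 1/\ell - \delta > 0$, and take $\epsilon$ as above. Given a solution of \eqref{eq:reduced} in $\B_\epsilon$, set $w_{-1} = u_{-1} = 0$, $V_{-1} = V_0$, and
    \begin{align*}
        \xi_k &= \sigma(w_k), & \phi_k &= \langle w_k,\xi_k \rangle - \psi(w_k), \\
        \Delta_k &= \xi_{k+1} - \xi_k, & D_k &= \xi_{k+1} - \xi_{k-1}.
    \end{align*}
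    Our Lyapunov function is the two-step energy
    \begin{align}
        \label{eq:energy}
        E_k = \phi_k + \phi_{k+1} + \tfrac12 \langle V_k\Delta_k,\Delta_k \rangle,
    \end{align}
    which satisfies $E_{-1} = 0$.

    {\em Lower bound.} Integrating \eqref{eq:antipodal} along a ray gives $\psi(w) + \psi(-w) \leq \frac\ell2\|w\|^2$. By convexity, $\phi_j \geq \langle w,\xi_j \rangle - \psi(w)$ for all $w \in \B_{3\epsilon}$. We use this with $w = \Delta_k/\ell \in \B_{2\epsilon}$ for $j = k+1$ and with $-w$ for $j = k$. The sum is $\phi_k + \phi_{k+1} \geq \|\Delta_k\|^2/(2\ell)$, so
    \begin{align}
        \label{eq:lower}
        E_k \geq \tfrac\mu2 \|\Delta_k\|^2.
    \end{align}

    {\em Upper bound.} From \eqref{eq:reduced},
    \begin{align}
        \label{eq:w-bound}
        \|w_{k+1}\| &\leq \delta\|\Delta_k\| + \|u_k\|, \\
        \notag
        \|w_{k+1} + w_k\| &\leq \delta\|D_k\| + \nu\|\Delta_{k-1}\| + U_k,
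    \end{align}
    where $U_k = \|u_k\| + \|u_{k-1}\|$. Inserting $\sigma(-w_{k+1})$ into $\Delta_k$ and using \eqref{eq:antipodal} gives $\|\Delta_k\| \leq \ell\|w_{k+1}\| + \ell\|w_{k+1} + w_k\|$. With \eqref{eq:w-bound}, this becomes
    \begin{align*}
        \mu\|\Delta_k\| \leq \|u_k\| + \|w_{k+1} + w_k\|.
    \end{align*}
    Thus $\|\Delta_k\|$, $\|w_{k+1}\|$, and $\|w_k\|$ are all bounded by a multiple of $\|D_k\| + \nu\|\Delta_{k-1}\| + U_k$. Since $\nabla\psi(0) = 0$, we have $\psi \geq 0$ and $\phi_j \leq \ell\|w_j\|^2$. Therefore
    \begin{align}
        \label{eq:upper}
        E_k \leq c_1\big(\|D_k\|^2 + \nu^2\|\Delta_{k-1}\|^2 + U_k^2\big)
    \end{align}
    with $c_1 > 0$ depending only on $\ell$ and $\delta$.

    {\em Dissipation.} Inequality \eqref{eq:coco} with $w = w_{k-1}$ and $w' = w_{k+1}$ reads
    \begin{align*}
        \phi_{k+1} - \phi_{k-1} \leq \langle w_{k+1},D_k \rangle - \tfrac1{2\ell}\|D_k\|^2.
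    \end{align*}
    As $V_k$ is self-adjoint and $\Delta_{k-1} = D_k - \Delta_k$,
    \begin{multline*}
        \tfrac12\langle V_k\Delta_k,\Delta_k \rangle - \tfrac12\langle V_k\Delta_{k-1},\Delta_{k-1} \rangle \\
        = \langle V_k\Delta_k,D_k \rangle - \tfrac12\langle V_kD_k,D_k \rangle.
    \end{multline*}
    We add these relations and use $w_{k+1} + V_k\Delta_k = u_k$, followed by Young's inequality and \eqref{eq:lower}:
    \begin{align*}
        E_k - E_{k-1}
        &\leq \langle u_k,D_k \rangle - \tfrac\mu2\|D_k\|^2 + \tfrac\nu2\|\Delta_{k-1}\|^2 \\
        &\leq -\tfrac\mu4\|D_k\|^2 + \tfrac1\mu U_k^2 + \tfrac\nu\mu E_{k-1}.
    \end{align*}
    Adding $\mu/(4c_1)$ times \eqref{eq:upper} and using \eqref{eq:lower} again yields
    \begin{align*}
        \big(1 + \tfrac{\mu}{4c_1}\big)E_k \leq \big(1 + \tfrac\nu\mu + \tfrac{\nu^2}2\big)E_{k-1} + \big(\tfrac1\mu + \tfrac\mu4\big)U_k^2.
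    \end{align*}
    For small $\nu$ we conclude that $\sqrt{E_k} \leq \alpha_0\sqrt{E_{k-1}} + c_2U_k$ with constants $\alpha_0 \in (0,1)$ and $c_2$. Together with \eqref{eq:lower} and \eqref{eq:w-bound}, this proves \eqref{eq:reduced-iss}.
\end{proof}

\begin{remark}
    \label{rem:three}
    Self-adjointness cannot be dropped. Let $f(z) = z$, $F = N_{\R^3_+}$, and $P = Q = I$, so that $\sigma(w) = w_+$ and $\kappa = \omega = 1$. Let $S$ be the cyclic shift of coordinates and $V = (S - I)/2$. If $z$ is a positive multiple of a coordinate vector, then
    \begin{align*}
        \big({-V}(Sz - z)\big)_+ = \big(Sz - \tfrac12 z - \tfrac12 S^2z\big)_+ = Sz.
    \end{align*}
    Hence \eqref{eq:intro} has orbits of period three at every scale, and $\rc \leq \|V\| = \sqrt3/2 < \rcs$.
\end{remark}

\subsection{The Price of Time Variation}
We can now answer the second question from the introduction.

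\begin{theorem}
    \label{thm:gap}
    Under Assumption~\ref{ass:main},
    \begin{enumerate}
        \item $\rc \leq 2\,\rtv$;
        \item $\rc \leq \sqrt3\,\rtv$ if $W$ is a Hilbert space;
        \item $\rcs \leq \sqrt2\,\rtvs$ if Assumption~\ref{ass:convex} holds;
        \item $\rc = \rtv$ if $\sigma$ is Fr\'echet differentiable at $0$.
    \end{enumerate}
    Each of (a)--(c) holds with equality for the complementarity problem $z + N_{\R^2_+}(z) \ni 0$, with a suitable choice of $P$ and of the norms.
\end{theorem}
\begin{proof}
    The constant radii are at most $1/\max\{\kappa,\omega\}$. By Theorem~\ref{thm:tv}, it thus suffices to show $d \leq \Gamma\max\{\kappa,\omega\}$ with $\Gamma = 2$, $\sqrt3$, $\sqrt2$, and $1$, respectively. Case (a) follows from \eqref{eq:order}. In case (d) we have $d = \omega = 2\|\nabla\sigma(0)\|$. For the other cases, fix $\ell > \max\{\kappa,\omega\}$, take small $w,w'$, and put $\rho = \max\{\|w\|,\|w'\|\}$. We show that $\|\sigma(w) - \sigma(w')\| \leq \Gamma\ell\rho$.

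    (b) If $\|w - w'\| \leq \sqrt3\rho$, Lipschitz continuity suffices. Otherwise $\|w + w'\| \leq \rho$ by the parallelogram law. Let $v = (w - w')/3$. Passing from $w$ to $w'$ through $v$ and $-v$ gives
    \begin{align*}
        \|\sigma(w) - \sigma(w')\| \leq \ell\big(\|w - v\| + \|v\| + \|w' + v\|\big).
    \end{align*}
    Since $v$ is the centroid of $w$, $0$, and $-w'$, the squares of the three norms on the right add up to
    \begin{align*}
        \tfrac13\big(\|w\|^2 + \|w'\|^2 + \|w + w'\|^2\big) \leq \rho^2.
    \end{align*}
    The three norms therefore add up to at most $\sqrt3\rho$.

    (c) Adding \eqref{eq:coco} to its copy with $w$ and $w'$ exchanged shows that $J = (2/\ell)\sigma - I$ is nonexpansive near $0$. With $v = (w - w')/2$,
    \begin{multline*}
        \tfrac2\ell\big(\sigma(w) - \sigma(w')\big) = \tfrac2\ell\big(\sigma(v) - \sigma(-v)\big) \\
        + \big(J(w) - J(v)\big) + \big(J(-v) - J(w')\big).
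    \end{multline*}
    The norm of the right-hand side is at most $\|w - w'\| + \|w + w'\|$, which is at most $2\sqrt2\rho$ by the parallelogram law.

    {\em Equality in (c).} Let $f(z) = z$, $F = N_{\R^2_+}$, and $Q = I$, so that $s(p) = p_+$. For $P = I$ and Euclidean norms, $\sigma(w) = w_+$ is the gradient of $\frac12\|w_+\|^2$, and $\kappa = \omega = 1$, $d = \sqrt2$. Theorems~\ref{thm:tv} and \ref{thm:const} give $\rtvs = 1/\sqrt2$ and $\rcs = 1$.

    {\em Equality in (a) and (b).} Keep $f$, $F$, and $Q$, but let $X = \R$ and $P(x,y) = x - y$. Then $\sigma(w) = x_+ - y_+$ for $w = (x,y)$. Equip $W = \R^2$ with the norm
    \begin{align*}
        |x| + |y| \quad\text{for (a)}, \qquad \sqrt{\tfrac43(x^2 - xy + y^2)} \quad\text{for (b)}.
    \end{align*}
    For both norms, the functionals $x$, $y$, and $x - y$ have norm one. Up to sign they are the nonzero linear pieces of $\sigma$, and $\sigma(w) - \sigma(-w) = x - y$. Hence $\kappa = \omega = 1$. Comparing $\sigma$ on the two coordinate axes gives $d \geq 2$ for (a) and $d \geq \sqrt3$ for (b). It remains to show that $\rc \geq 1$.

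    Let $V\xi = -\xi v$ with $\|v\| \leq \delta < 1$. For $\xi_k = \sigma(w_k)$, the recursion \eqref{eq:reduced} gives
    \begin{align*}
        \xi_{k+1} = \sigma\big((\xi_{k+1} - \xi_k)v + u_k\big).
    \end{align*}
    Thus $|\xi_{k+1} - T(\xi_k)| \leq \|u_k\|/(1 - \delta)$, where $T(\xi)$ is the fixed point of the contraction $t \mapsto \sigma((t - \xi)v)$. With $p = \sigma(v)$ and $q = -\sigma(-v)$,
    \begin{align*}
        T(\xi) = \frac{-p\,\xi}{1 - p} \ \text{ if $\xi \leq 0$}, \qquad
        T(\xi) = \frac{-q\,\xi}{1 - q} \ \text{ if $\xi \geq 0$}.
    \end{align*}
    Each of $|p|$, $|q|$, and $|p + q|$ is at most $\delta$, so $p_+ + q_+ \leq \delta$. Put $\tau = (1 - \delta)/3$ and
    \begin{align*}
        G(\xi) = \max\Big\{\frac{\xi}{p_+ + \tau}, \frac{-\xi}{q_+ + \tau}\Big\}.
    \end{align*}
    This function is sublinear and satisfies $|\xi| \leq G(\xi) \leq |\xi|/\tau$. Let $\xi < 0$. If $p \leq 0$, then $G(T(\xi)) \leq \frac12 G(\xi)$. If $p > 0$, then $1 - p \geq q_+ + 3\tau$ gives
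    \begin{align*}
        \frac{G(T(\xi))}{G(\xi)} = \frac{p}{p + \tau}\cdot\frac{q_+ + \tau}{1 - p} \leq \frac{q_+ + \tau}{q_+ + 3\tau} \leq \frac1{1 + 2\tau}.
    \end{align*}
    The case $\xi > 0$ is symmetric. Consequently,
    \begin{align*}
        G(\xi_{k+1}) \leq \frac{G(\xi_k)}{1 + 2\tau} + \frac{\|u_k\|}{\tau(1 - \delta)}.
    \end{align*}
    Since $\|w_{k+1}\| \leq |\xi_{k+1}| + |\xi_k| + \|u_k\|$, estimate \eqref{eq:reduced-iss} holds uniformly in $v$. Lemma~\ref{lem:reduction} gives $\rc \geq 1$.
\end{proof}

\begin{remark}
    Equality in (a) and (b) does not depend on structured errors. Taking $Z = \R$, $f = 0$, $F = \sigma^{-1}$, and identities for $P$ and $Q$ produces the same $\sigma$ and the same radii.
\end{remark}

\subsection{Related Results}
The bound $\delta < 1/(2\kappa)$ appears in the convergence theory of quasi-Newton methods for generalized equations \cite{ABDL}. It also results from the small-gain condition in \cite{CK}, applied to $H = \nabla f + V$ with the regularity constant $\kappa/(1 - \kappa\delta)$. Theorem~\ref{thm:tv} improves this bound whenever $d < 2\kappa$. The additional range cannot be reached by showing that the step is a contraction, because there the method is ISS but need not converge under a constant input.

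\begin{proposition}
    \label{prop:static}
    If $2\delta\kappa > 1$, then \eqref{eq:newton} has orbits of period two arbitrarily close to $\bar z$, with a constant error of norm at most $\delta$ and an arbitrarily small constant residual.
\end{proposition}
\begin{proof}
    Follow the proof of Lemma~\ref{lem:fail}(a) with $\ell \in (1/(2\delta),\kappa)$, replacing the difference of remainders in \eqref{eq:second-point} by $R(z',z) - R(z,z')$. This is again $o(\|z - z'\|)$, so eventually $2\delta\|P(z - z')\| > \|w - w'\|$. Choose $V$ with $VP(z - z') = (w' - w)/2$. Then $z',z,z',\ldots$ solves \eqref{eq:newton} with $e_k = \frac12 Q(w + w') + e - R(z,z')$.
\end{proof}

The radius theorems of variational analysis \cite{DLR,DR04,CDK,DGKO} measure the distance from a regular problem to an irregular one. For strong regularity, unstructured perturbations, and finite dimensions, that distance is $1/\kappa$ \cite{DR04}. Lemma~\ref{lem:fail}(a) adapts their rank-one construction. Theorem~\ref{thm:tv} is a counterpart for the algorithm, whose radius lies between half and all of the radius of the problem.

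Structured stability radii of linear systems go back to \cite{HP}. Their time-varying versions are governed by generalized spectral radii and generally have to be approximated \cite{Wir}. For SQP with a fixed Hessian model, the exact local rate is known under strict complementarity \cite{MBD}. The solution map is then differentiable, so by Theorem~\ref{thm:gap}(d) the gap studied here does not occur. Finally, the energy \eqref{eq:energy} borrows an idea from networks with symmetric weights, where two-step energies exclude periods greater than two \cite{GO,MW}.

\section{Applications}
We now specialize to the program \eqref{eq:nlp}, with errors first in the primal block and then in the dual block of the KKT system.

\subsection{Approximate Sequential Quadratic Programming}
Let $z_{k+1}$ be the KKT point near $\bar z$ of
\begin{subequations}
\label{eq:sqp}
\begin{align}
    &\min_{x \in C} \tfrac12\langle B_k(x - x_k), x - x_k \rangle + \langle \nabla h(x_k), x - x_k \rangle \\
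    &\text{subject to $g(x_k) + \nabla g(x_k)(x - x_k) = 0$},
\end{align}
\end{subequations}
computed up to a residual $e_k$. We write $B_k = \hat B(z_k) + V_k$ with symmetric matrices, where $\hat B$ is Lipschitz continuous and $\hat B(\bar z) = \bar B := \nabla^2_{xx}\mathcal L(\bar z)$. This is \eqref{eq:newton} with a model of the form \eqref{eq:model}, $P(x,y) = x$, and $Qw = (w,0)$. A fixed Lipschitz continuous Hessian model $B(z)$, such as the Gauss--Newton matrix, corresponds to the constant error $V = B(\bar z) - \bar B$.

\begin{assumption}
    \label{ass:sqp}
    The functions $h$ and $g$ are twice continuously differentiable, $\bar x$ is a local minimizer of \eqref{eq:nlp}, and the KKT mapping is strongly regular at $\bar z = (\bar x,\bar y)$ for $0$.
\end{assumption}

\begin{proposition}
    \label{prop:sqp}
    Under Assumption~\ref{ass:sqp}, the radii of \eqref{eq:sqp} are $\rtvs = 1/\max\{\kappa,d\}$ and $\rcs = 1/\max\{\kappa,\omega\}$, and $\rcs \leq \sqrt2\,\rtvs$.
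\end{proposition}
\begin{proof}
    We only need Assumption~\ref{ass:convex}, which follows by an argument familiar from tilt stability \cite{PR}. The multipliers at $\bar x$ form a convex set in which $\bar y$ is isolated, so $\bar y$ is the only one. If $\nabla g(\bar x)^*y + N_C(\bar x) \ni 0$, then $\bar y + y$ is a multiplier, so $y = 0$. This constraint qualification persists near $\bar x$ and guarantees multipliers at local minimizers \cite[Corollary~6.15]{RW}.

    Let $x_j \to \bar x$ be local minimizers of $h - \langle w_j,\cdot \rangle$ on the feasible set, with $w_j \to 0$ and multipliers $y_j$. The $y_j$ are bounded, since otherwise a cluster point of $y_j/\|y_j\|$ would violate the constraint qualification. Hence $y_j \to \bar y$, and eventually $(x_j,y_j) = s(Qw_j)$. For small $w$, the only possible local minimizer of the tilted problem near $\bar x$ is therefore $\bar x + \sigma(w)$.

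    In particular, $\bar x$ is the unique minimizer of $h$ on the intersection $D$ of the feasible set with a small closed ball around $\bar x$. The function
    \begin{align*}
        \psi(w) = \max_{x \in D}\big\{\langle w, x - \bar x \rangle - h(x) + h(\bar x)\big\}
    \end{align*}
    is convex with $\psi(0) = 0$. As $w \to 0$, its maximizers tend to $\bar x$. For small $w$ they are thus local minimizers of the tilted problem and equal $\bar x + \sigma(w)$. So $\sigma$ is a continuous selection of $\partial\psi$ near $0$, that is, $\sigma = \nabla\psi$.
\end{proof}

The radii take an explicit form if $C$ is polyhedral, $\bar B$ is positive definite, and errors are measured relative to $\bar B$:
\begin{align}
    \label{eq:relative}
    (1 - \delta)\bar B \preceq B_k \preceq (1 + \delta)\bar B.
\end{align}
They then depend only on the critical cone
\begin{align*}
    K = \{\xi \in T_C(\bar x) \mid \nabla g(\bar x)\xi = 0, \ \langle \nabla h(\bar x),\xi \rangle = 0\}.
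\end{align*}

\begin{corollary}
    \label{cor:angle}
    Let Assumption~\ref{ass:sqp} hold with polyhedral $C$, $\bar B \succ 0$, and $K \neq \{0\}$. Let $\theta \in [0,\pi]$ be the largest angle between two rays of $K$ in the inner product given by $\bar B$. The radii for \eqref{eq:relative} are
    \begin{align*}
        \rtvs = \frac1{\max\{1, 2\sin\frac\theta2\}}, \quad
        \rcs = \frac1{\max\{1, 2\sin^2\frac\theta2\}}.
    \end{align*}
\end{corollary}
\begin{proof}
    Change coordinates so that $\bar B = I$, and take $\hat B \equiv I$. Then \eqref{eq:relative} means $\|V_k\| \leq \delta$. Keeping $f_H$, replace $f$ by its linearization at $\bar z$. This does not change the iteration, and it preserves Assumption~\ref{ass:main} because strong regularity is invariant under linearization \cite{Rob,DR04}.

    For $e = (e',e'')$, the point $\bar x + \sigma(w,e)$ is now the projection of $\bar x - \nabla h(\bar x) + w + e'$ onto $\{x \in C \mid \nabla g(\bar x)(x - \bar x) = e''\}$. Hence $\kappa \leq 1$. For a polyhedron $D$ and $v \in N_D(\bar x)$, one has $\Pi_D(\bar x + v + w) = \bar x + \Pi_{T_D(\bar x) \cap v^\perp}(w)$ for small $w$ \cite[Theorem~4.1.1]{FP}. Thus $\sigma = \Pi_K$ near $0$, which is the gradient of the convex function $\frac12\|\Pi_K(\cdot)\|^2$. It follows that $\kappa = 1$ and that $d$ is the diameter of $K \cap \B_1$, namely $\max\{1,2\sin\frac\theta2\}$.

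    Let $\|w\| = 1$, $\xi = \Pi_K(w)$, $\xi' = \Pi_K(-w)$, and $\gamma = \max\{1,2\sin^2\frac\theta2\} = \max\{1, 1 - \cos\theta\}$. Then
    \begin{align*}
        \gamma^{-1}\|\xi - \xi'\|^2 \leq \|\xi\|^2 + \|\xi'\|^2 = \langle w,\xi - \xi' \rangle \leq \|\xi - \xi'\|,
    \end{align*}
    so $\omega \leq \gamma$. If $\theta > 0$, take unit vectors $a,a' \in K$ at angle $\theta$ and $w = (a - a')/\|a - a'\|$. Then $\|\xi\| \geq \langle a,w \rangle = \sin\frac\theta2$, and likewise for $\xi'$. The last display gives $\omega \geq 2\sin^2\frac\theta2$. Hence $\max\{\kappa,\omega\} = \gamma$, and Theorems~\ref{thm:tv} and \ref{thm:const} apply.
\end{proof}

The classical value $1/2$ is therefore exact if and only if $K$ contains a line. If $\theta \leq \pi/3$, every $\delta < 1$ is tolerated, however the error varies. The two radii differ precisely for $\pi/3 < \theta < \pi$, and their ratio is largest at a right angle.

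\subsection{Augmented Lagrangian Method}
Take $P(x,y) = y$, $Qw = (0,w)$, $f_H(z,\zeta) = f(z)$, and $V_k = -\varrho_k^{-1}I$ with penalties $\varrho_k > 0$. With $e_k = (e_k',e_k'')$, iteration \eqref{eq:newton} becomes
\begin{subequations}
\label{eq:alm}
\begin{gather}
    \nabla h(x_{k+1}) + \nabla g(x_{k+1})^*y_{k+1} + N_C(x_{k+1}) \ni e_k', \\
    y_{k+1} = y_k + \varrho_k\big(g(x_{k+1}) - e_k''\big).
\end{gather}
\end{subequations}
This is the method of multipliers, with $x_{k+1}$ an approximate stationary point of the augmented Lagrangian. The moduli \eqref{eq:moduli} now describe how the multiplier responds to a shift of the constraint. Theorem~\ref{thm:tv} immediately gives the following.

\begin{corollary}
    \label{cor:alm}
    Let the KKT mapping be strongly regular at $\bar z$ for $0$ and let $\varrho > \max\{\kappa,d\}$. Then \eqref{eq:alm} is ISS over all penalty sequences with $\varrho_k \geq \varrho$.
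\end{corollary}

The argument in \cite{CK} uses a constant penalty above twice the regularity constant of the whole KKT system, that is, above $2L \geq \max\{\kappa,d\}$. The factor two is familiar from smooth equality-constrained problems \cite{Ber}.

The new threshold cannot be lowered in general. Take $C = \R$, $g(x) = x$, and $h(x) = -\frac a2 x_+^2 - \frac b2(-x)_+^2$ with $a,b > 0$. Then $\sigma(w) = aw_+ - b(-w)_+$, so $\kappa = \max\{a,b\}$ and $d = a + b$. For $\varrho_k = a + b$ and $\mathbf e = 0$, the method cycles between $(t,at)$ and $(-t,-bt)$ for every $t > 0$.

\section{Conclusions}
The robustness of a Newton method to time-varying Jacobian errors is determined by two numbers: the Lipschitz modulus of the solution map and the diameter of the image of a small ball. Where the solution map has a kink, varying errors can be more harmful than constant ones, but only by the universal factors in Table~\ref{tab:gap}. Two questions remain open. One is a formula for $\rc$ in general, which by Remark~\ref{rem:three} must account for orbits of period greater than two. The other is the sharp ratio for monotone problems that do not come from minimization.

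\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
    Let $\bar z = 0$ and fix $\ell > \kappa$ with $\delta\ell < 1$.

    {\em The step is well defined.} Choose $\rho > 0$ such that $\sigma(\cdot,p)$ is defined and $\ell$-Lipschitz on $\B_\rho$ for all $p \in \B_\rho$. Choose $\rho_1 \in (0,\rho]$ with $\delta\ell\rho + \delta L\|P\|\rho_1 \leq \rho$. For $\|V\| \leq \delta$ and $p \in \B_{\rho_1}$, the map $w \mapsto -V\sigma(w,p)$ is a contraction of $\B_\rho$. Its fixed point $w_V(p)$ vanishes at $p = 0$ and is Lipschitz in $p$ with constant $\delta L\|P\|/(1 - \delta\ell)$. Hence $s_V(p) := s(Qw_V(p) + p)$ vanishes at $0$ and has a Lipschitz constant $L_1 > 0$ independent of $V$. For $p \in \B_{\rho_1}$ and $z \in U$ with $\delta\|Pz\| \leq \rho$,
    \begin{align*}
        f(z) + QVPz + F(z) \ni p \iff z = s_V(p).
    \end{align*}
    Indeed, the inclusion says $z = s(p - QVPz)$, which makes $-VPz$ the fixed point; conversely, $z = s_V(p)$ implies $-VPz = w_V(p)$.

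    Fix $\eta \in (0,1/(2L_1)]$, to be restricted below. Take $a > 0$ so small that $R$ is $\eta$-Lipschitz on $\B_a \times \B_a$ and that, for $z_k,z_{k+1},e_k \in \B_a$, the step \eqref{eq:newton} is equivalent to
    \begin{align*}
        z_{k+1} = s_{V_k}\big(e_k + QV_kPz_k + R(z_{k+1},z_k)\big).
    \end{align*}
    There is $a' \in (0,a]$ such that, for $z_k,e_k \in \B_{a'}$, the right-hand side is a contraction of $\B_a$ in the variable $z_{k+1}$. The step then has exactly one solution in $\B_a$.

    {\em The estimate.} Suppose that $\|\mathbf e\|_\infty \leq a'$ and $z_0,\ldots,z_{n-1} \in \B_{a'}$, so that $z_n \in \B_a$. Put $w_0 = 0$ and, for $k < n$,
    \begin{align*}
        w_{k+1} = -V_kP(z_{k+1} - z_k), \quad p_k = e_k + R(z_{k+1},z_k).
    \end{align*}
    We may assume that $a$ was chosen so small that $w_{k+1} \in \B_\epsilon \cap \B_\rho$ and $p_k \in \B_\rho$. Then $z_{k+1} = s(Qw_{k+1} + p_k)$, whence
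    \begin{align}
        \label{eq:z-bound}
        \|z_{k+1}\| \leq L\big(\|Q\|\|w_{k+1}\| + \|p_k\|\big)
    \end{align}
    and $\|Pz_{k+1} - \sigma(w_{k+1})\| \leq L\|P\|\|p_k\|$. Thus \eqref{eq:reduced} holds with
    \begin{align*}
        \|u_0\| &\leq \delta\|P\|\big(L\|p_0\| + \|z_0\|\big), \\
        \|u_k\| &\leq \delta\|P\|L\big(\|p_k\| + \|p_{k-1}\|\big), \quad k \geq 1.
    \end{align*}

    Fix $\alpha \in (\alpha_0,1)$ and set $\beta_k = \alpha^k\|z_0\| + \|\mathbf e\|_\infty$, so that $\alpha\beta_k \leq \beta_{k+1} \leq \beta_k$. If $\beta_0 = 0$, all iterates vanish. Otherwise let $M = \max_{k \leq n}\|z_k\|/\beta_k$. Then $\|p_k\| \leq (1 + 2\eta M)\beta_k$, and so $\|u_k\| \leq c_1(1 + 2\eta M)\beta_k$. By \eqref{eq:reduced-iss},
    \begin{align*}
        \|w_k\| \leq \frac{c_0c_1}{\alpha - \alpha_0}(1 + 2\eta M)\beta_k \quad\text{for $k \leq n$}.
    \end{align*}
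    With \eqref{eq:z-bound}, this gives $M \leq c_2(1 + 2\eta M)$. The constants $c_1$ and $c_2 \geq 1$ depend only on $\delta$, $L$, $\|P\|$, $\|Q\|$, $c_0$, $\alpha_0$, and $\alpha$. We may therefore choose $\eta \leq 1/(4c_2)$ at the outset and obtain $M \leq 2c_2$.

    Finally, let $b = a'/(4c_2)$. If $\|z_0\| \leq b$ and $\|\mathbf e\|_\infty \leq b$, then $\|z_n\| \leq 2c_2\beta_n \leq a'$. By induction on $n$, all steps are well defined and \eqref{eq:iss} holds with $c = 2c_2$.
\end{proof}

\end{document}
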